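\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\Far}{Far}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Equilibria in Multilevel Network Games:\\ A Dichotomy for the MAX-Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the MAX-game of Abshoff, Cord-Landwehr, Jung, and Skopalik, each node of a connected unweighted graph may pay a price $\alpha>0$ for access to a backbone of length zero, in order to reduce its largest communication distance.
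We determine the prices for which pure Nash equilibria are guaranteed: every graph has one if and only if $\alpha\le 1$ or $\alpha=2$.
For these prices an equilibrium can be computed in polynomial time.
For every other fixed price, deciding existence is NP-complete and the game is not weakly acyclic.
For every sufficiently large fixed price, the problem remains NP-complete on graphs of girth greater than $\alpha/5$.
A $3/2$-approximate equilibrium always exists, whereas for each $1\le c<21/20$ and every sufficiently large fixed price it is NP-hard to decide whether a $c$-approximate equilibrium exists.
Our main tool is a polynomial-size construction of unweighted graphs in which bounded distances between groups of nodes are prescribed.
\end{abstract}

\section{Introduction}
A node that connects to a fast backbone changes the network for everyone.
It offers its neighbors a free shortcut, which makes them less willing to pay for a connection of their own.
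It also offers distant nodes a new exit, which makes them more willing to pay.
Abshoff, Cord-Landwehr, Jung, and Skopalik~\cite{ACJS} introduced multilevel network games to study such decisions.
Although every player has only two strategies, the opposing effects make it difficult to tell whether a stable outcome exists.
We settle this question for their MAX-game at every price.

\paragraph{Model and Notations.}
The players are the nodes of a connected, undirected, unweighted graph $G=(V,E)$ with hop distance $d_G$.
A strategy profile is a non-empty set $S\subseteq V$ of \emph{gateways}.
Travel between gateways is free, so $u$ and $v$ communicate at distance
\[
\delta(u,v)=\min\{d_G(u,v),\ d_G(u,S)+d_G(v,S)\}.
\]
In the \emph{MAX-game}, node $v$ pays $\max_u\delta(v,u)$, plus the price $\alpha>0$ if $v\in S$.
A node may \emph{open} (join $S$) or \emph{close} (leave $S$), except that a sole gateway may not close.
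A profile is a pure \emph{Nash equilibrium} (NE) if no such move strictly lowers the costs of the moving node.
For $c\ge1$, it is a \emph{$c$-approximate equilibrium} if each node pays at most $c$ times what it would pay after its move.
The game is \emph{weakly acyclic} if from every profile some sequence of improving moves leads to a NE.
We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$.

\paragraph{Our Questions.}
Bounds on the prices of anarchy and stability describe an instance only if it has an equilibrium.
For which prices is this guaranteed?
For the other prices, can one recognize the graphs that have an equilibrium?
Does it help to exclude short cycles, or to let the nodes ignore small improvements?

\paragraph{Related Work.}
The closest work is~\cite{ACJS}; see also the thesis of Cord-Landwehr~\cite{CL}.
For the MAX-game, Abshoff et al.\ give three sufficient conditions for existence: $\alpha<1$, $\alpha>\diam(G)$, and girth at least $4\alpha$.
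They pose the computation of equilibria on graphs of smaller girth as an open problem.
They also exhibit improving cycles in the MAX-game and show that the companion SUM-game is not weakly acyclic.
To our knowledge, no instance of the MAX-game without a NE was known.
Our proofs do not rely on the results of~\cite{ACJS}.

In the network creation games of Fabrikant et al.~\cite{FLMPS} and Demaine et al.~\cite{DHMZ}, players buy edges, and stars or cliques provide equilibria.
Non-existence and NP-hardness do occur when the players live in a metric space and minimize stretch~\cite{MSW,BFLMR}.
For weighted congestion games, Christodoulou et al.~\cite{CGGPW} turn the non-existence of approximate equilibria into NP-hardness.
Those reductions can choose lengths or cost functions.
In our setting the entire instance must be encoded in an unweighted graph, and every node added to create a distance is another player.

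\paragraph{Our Results.}
We prove the following dichotomy.
\begin{quote}
For $\alpha\le1$ and for $\alpha=2$, every graph has a NE, and one can be computed in polynomial time (Theorem~\ref{thm:existence}).
For every other fixed $\alpha$, deciding whether a NE exists is NP-complete (Theorem~\ref{thm:hardness}).
\end{quote}
The reductions produce graphs without a NE for each of the latter prices, so the game is not weakly acyclic there (Corollary~\ref{cor:acyclic}).
For $1<\alpha<2$ we give an example with $16$ nodes, and we show that every example has diameter exactly $4$ and contains a triangle.

For every fixed $\alpha>378$, hardness holds on graphs of girth greater than $\alpha/5$ (Theorem~\ref{thm:girth}).
In particular, a lower bound on the girth can guarantee equilibria only if it grows at least linearly in $\alpha$.
A $3/2$-approximate equilibrium always exists (Proposition~\ref{prop:approx}), but for each factor below $21/20$ and every sufficiently large fixed price, existence is NP-hard to decide (Theorem~\ref{thm:approx}).

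The main tool is Lemma~\ref{lem:realization}.
It replaces each node of a graph by polynomially many copies, so that most pairs of copies have a prescribed distance.
This lets us control the incentives of the auxiliary players as well as those of the players that encode the input.

\section{Existence of Equilibria}
We first express the equilibrium condition through the distance that a node saves by being a gateway.
Since we will apply the definitions to other functions than $d_G$, let $D$ be any symmetric non-negative function on pairs from a finite set $M$.
For non-empty $T\subseteq M$ and $v\in M$, let $D(v,T)=\min_{s\in T}D(v,s)$ and $\ecc(v)=\max_uD(v,u)$, and define
\begin{align*}
R(T)&=\max_{u\in M}D(u,T),\\
e(v,T)&=\max_{u\in M}\min\{D(v,u),\ D(v,T)+D(u,T)\},\\
\gamma(v,T)&=e(v,T)-R(T+v).
\end{align*}
We call $\gamma(v,T)$ the \emph{gain} of $v$.
The minimum in the definition of $e(v,T)$ is at most $D(v,T)+D(u,T+v)$, and also at most $\ecc(v)$.
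Hence
\begin{equation}\label{eq:gain}
\gamma(v,T)\le D(v,T)\qquad\text{and}\qquad\gamma(v,T)\le\ecc(v)-R(T+v).
\end{equation}
If $D$ satisfies the triangle inequality, then
\begin{equation}\label{eq:single}
\gamma(v,\{x\})=\ecc(v)-R(\{x,v\}).
\end{equation}
For $a>0$ and $b\ge0$, a non-empty set $S\subseteq M$ is \emph{$(a,b)$-stable} if
\begin{itemize}
\item $\gamma(s,S-s)\ge a$ for all $s\in S$, unless $|S|=1$, and
\item $\gamma(v,S)\le b$ for all $v\in M$, including those in $S$.
\end{itemize}
For $D=d_G$, a gateway pays $\alpha+R(S)$ and a non-gateway $v$ pays $e(v,S)$.
Moreover, gains are integers and $\gamma(v,S)=0$ for $v\in S$.
Thus \emph{$S$ is a NE if and only if it is $(\lceil\alpha\rceil,\lfloor\alpha\rfloor)$-stable}.

\begin{theorem}\label{thm:existence}
A NE exists and can be computed in polynomial time in each of these cases:
\begin{enumerate}[(i)]
\item $\alpha\le1$;
\item $\diam(G)\le2\lfloor\alpha\rfloor+1$;
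\item $1\le\alpha\le2$, and $G$ is triangle-free or has diameter at least $5$.
\end{enumerate}
In particular, for $\alpha=2$ every graph has a NE.
\end{theorem}
\begin{proof}
(i) The set $V$ is $(1,0)$-stable.

(ii) Choose $s$ with $\ecc(s)=\diam(G)$.
If $\{s\}$ is not a NE, some $v\ne s$ has $\gamma(v,\{s\})\ge\lfloor\alpha\rfloor+1$.
By~\eqref{eq:single}, we get $\gamma(s,\{v\})\ge\gamma(v,\{s\})$ and $R(\{s,v\})\le\lfloor\alpha\rfloor$.
By~\eqref{eq:gain}, no third node wants to open, so $\{s,v\}$ is a NE.

(iii) By (ii) we may assume $\diam(G)\ge4$.
It suffices to find a maximal independent set $S$ such that every gateway has a non-gateway at distance at least $3$.
Indeed, then $R(S)=1$ and $e(s,S-s)\ge3$ for $s\in S$, so $S$ is $(2,1)$-stable.

If the diameter is at least $5$, take $x,y$ at distance exactly $5$.
Extend their two neighbors on a shortest $x$--$y$ path to a maximal independent set.
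Both $x$ and $y$ are non-gateways, and every node has distance at least $3$ from one of them.

If $G$ is triangle-free and has diameter $4$, take $x,y$ at distance $4$.
The union of their neighborhoods is independent, and we extend it to a maximal independent set.
No gateway has distance $0$ or $2$ from $x$, and those at distance $1$ have distance at least $3$ from the non-gateway $y$.
\end{proof}

For $1<\alpha<2$, this leaves only the graphs of diameter $4$ that contain a triangle.
The exception is necessary.

\begin{proposition}\label{prop:example}
There is a graph with $16$ nodes that has no NE for any $\alpha\in(1,2)$.
\end{proposition}
\begin{proof}
Take four \emph{corners} $c_0,\dots,c_3$ and four \emph{sides} $X_0,\dots,X_3$, with indices modulo $4$.
The sides $X_0,X_2$ are triangles and $X_1,X_3$ are single nodes.
Join every node of $X_i$ to $c_i$ and $c_{i+1}$.
For $j=1,2,3$, add a node $z_j$ adjacent to the $j$-th node of each triangle.
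Finally, add a hub adjacent to all other nodes except the corners.
Opposite corners have distance $4$, the nodes of $X_i$ have distance $3$ from $c_{i+2}$ and $c_{i+3}$, and all other distances are at most $2$.

Suppose that $S$ is $(2,1)$-stable.
If $S=\{x\}$, choose $v=c_{i+2}$ when $x\in X_i+c_i$, and any corner $v$ otherwise.
Then $R(\{x,v\})\le2$, so $v$ has gain at least $2$.
Hence $|S|\ge2$.

By~\eqref{eq:gain}, the set $S$ is independent, so $R(S)\ge1$.
The hub and the nodes $z_j$ have eccentricity $2$ and therefore are not gateways.
Each triangle contains at most one gateway, so some $z_j$ has no adjacent gateway and $R(S)\ge2$.
Now~\eqref{eq:gain} shows that $S$ consists of corners and that $R(S)=2$.
Two consecutive corners alone give $R(S)=3$.
With two opposite corners alone, a third corner has gain $2$.
If $S$ contains $c_i,c_{i+1},c_{i+2}$, then $e(c_i,S-c_i)\le3$ and $c_i$ has gain at most $1$.
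Each case is a contradiction.
\end{proof}

\begin{proposition}\label{prop:approx}
For every graph and every $\alpha>0$, a $3/2$-approximate equilibrium can be computed in polynomial time.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:existence}, assume $\alpha>1$.
Let $\sigma=\lceil2\alpha\rceil-1$, and greedily choose a maximal set $S$ with pairwise distances at least $\sigma$.
Then $R(S)\le\sigma-1<2\alpha-1$.
A gateway pays at most $\alpha+\sigma-1\le3\sigma/2$ and would pay at least $\sigma$ after closing.

For a non-gateway $v$, let $h=d_G(v,S)$ and $R'=R(S+v)$.
A middle node of a shortest path from $v$ to $S$ shows that $R'\ge(h-1)/2$.
Thus $h-R'/2\le(3h+1)/4<3\alpha/2$.
By~\eqref{eq:gain}, node $v$ pays at most $h+R'<\frac32(\alpha+R')$.
\end{proof}

\section{Graphs with Prescribed Distances}
In Proposition~\ref{prop:example}, there are more nodes $z_j$ than the gateways can serve.
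We now develop this idea into a general construction.

A \emph{template} consists of a connected graph $\Gamma$ on a set $M$, with hop distance $d$, and a symmetric function $D\colon M\times M\to\{1,\dots,\Delta\}$ such that, for all $x,x',y\in M$,
\begin{equation}\label{eq:template}
d(x,y)\le D(x,y)\qquad\text{and}\qquad|D(x,y)-D(x',y)|\le d(x,x').
\end{equation}
These conditions imply the triangle inequality for $D$.
The value $D(x,y)$ will be the distance between typical copies of $x$ and $y$, which is why $D(x,x)$ is positive.
Gains and stable sets of a template always refer to $D$.

\begin{lemma}\label{lem:realization}
Fix $\Delta$.
Given a template with values at most $\Delta$, one can construct in polynomial time a set $\Lambda$ of labels and a simple graph $G$ on $M\times\Lambda$ with the following properties.
\begin{enumerate}[(i)]
\item $d_G((x,\kappa),(y,\kappa'))\le D(x,y)$ for all nodes $(x,\kappa),(y,\kappa')$.
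\item For every set $Z$ of at most $|M|+1$ nodes there is a \emph{fresh} label $\kappa'$, meaning that $d_G((x,\kappa),(y,\kappa'))=D(x,y)$ for all $(x,\kappa)\in Z$ and $y\in M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each ordered pair $(u,v)\in M^2$, fix a walk $W_{uv}$ with exactly $D(u,v)$ steps.
It follows a shortest $u$--$v$ path in $\Gamma$ and then stays at $v$ for $D(u,v)-d(u,v)$ steps.
All steps of all walks are regarded as distinct objects.
Let $\Lambda=\{0,1\}^N$.
For each walk and each of the $N$ bits, we make one step of the walk an \emph{owner} of the bit.
Both $N$ and the owners are chosen below.
For every step from $x$ to $y$, possibly with $x=y$, join distinct nodes $(x,\kappa)$ and $(y,\kappa')$ if $\kappa$ and $\kappa'$ differ only in bits that this step owns.
Along $W_{xy}$ every bit can be rewritten, which proves (i).

Call $\kappa'$ \emph{bad} for $(x,\kappa)$ if, for some $y$, there is a path of length less than $D(x,y)$ from $(x,\kappa)$ to $(y,\kappa')$.
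Assign to each edge of such a path one step that generates it, and let $X$ be the set of these steps.
Then $|X|<\Delta$.
We claim that $X$ does not contain all steps of any walk $W_{uv}$.
Otherwise, the projection of the path to $\Gamma$ visits $u$ and $v$, and stands still at least $D(u,v)-d(u,v)$ times.
If it visits $u$ first, its length is at least
\[
d(x,u)+d(u,v)+d(v,y)+\bigl(D(u,v)-d(u,v)\bigr)\ge D(x,y)
\]
by~\eqref{eq:template}.
The other order is symmetric, so the claim holds.

Let $\mathcal X$ be the family of all sets of fewer than $\Delta$ steps that contain no complete walk.
For $X\in\mathcal X$, let $n(X)$ count the bits that no step of $X$ owns.
A path using only steps of $X$ leaves these bits unchanged.
For any node, the fraction of bad labels is therefore at most
\[
\Phi=\sum_{X\in\mathcal X}2^{-n(X)}.
\]
Choose all owners independently and uniformly at random.
A set $X\in\mathcal X$ meets fewer than $\Delta$ walks and misses a step of each.
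Hence each bit, independently, is counted by $n(X)$ with probability at least $\Delta^{-\Delta}$.
It follows that
\[
\mathbb E[\Phi]\le(\Delta|M|^2+1)^\Delta\left(1-\tfrac12\Delta^{-\Delta}\right)^N<\frac1{|M|+1}
\]
for some $N=O_\Delta(\log(|M|+1))$.
Thus $|\Lambda|$ is polynomial in $|M|$.

We fix the owners one at a time by the method of conditional expectations~\cite{AS}.
This takes polynomial time, since each conditional expectation is a sum of polynomially many products of $N$ explicit factors.
We obtain $\Phi<1/(|M|+1)$, and (ii) follows by a union bound.
\end{proof}

The graph $G$ is connected, and its diameter is the largest value of $D$.

\begin{lemma}\label{lem:transfer}
Suppose that $D(x,x)<a$ for all $x\in M$.
Then the graph $G$ of Lemma~\ref{lem:realization} has an $(a,b)$-stable set if and only if the template has one.
\end{lemma}
\begin{proof}
Let $\hat T$ be a non-empty set of at most $|M|$ nodes of $G$, let $\hat v$ be a node, and let $T$ and $v$ be their projections to $M$.
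By Lemma~\ref{lem:realization}, the maxima defining $R_G(\hat T+\hat v)$ and $e_G(\hat v,\hat T)$ are attained at a label that is fresh for $\hat T+\hat v$.
Thus
\[
R_G(\hat T+\hat v)=R(T+v),\qquad
e_G(\hat v,\hat T)=\max_{u\in M}\min\{D(v,u),\ d_G(\hat v,\hat T)+D(u,T)\}.
\]
Consequently,
\begin{equation}\label{eq:transfer}
\gamma_G(\hat v,\hat T)\le\gamma(v,T),\quad\text{with equality if }d_G(\hat v,\hat T)=D(v,T).
\end{equation}

Let $\hat S$ be $(a,b)$-stable in $G$, with projection $S$.
By~\eqref{eq:gain}, its nodes have pairwise distances at least $a$.
They therefore have distinct projections, and $|\hat S|=|S|\le|M|$.
The inequality in~\eqref{eq:transfer} gives the first stability condition for $S$.
The equality, applied to a copy of $v$ with a fresh label, gives $\gamma(v,S)\le b$ for every $v\in M$.

Conversely, let $S$ be $(a,b)$-stable in the template.
Choose one copy of each element of $S$, each with a label that is fresh for the earlier copies.
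Then~\eqref{eq:transfer} holds with equality for each gateway with respect to the others, and its inequality gives the second stability condition.
\end{proof}

\section{Hardness of Deciding Existence}
This section proves the other half of the dichotomy.

\begin{theorem}\label{thm:hardness}
For every fixed $\alpha\in(1,2)\cup(2,\infty)$, there are graphs without a NE, and deciding whether a graph has a NE is NP-complete.
Both statements hold for graphs of diameter $4$ if $\alpha<2$, and for graphs of diameter $3\lceil\alpha\rceil$ if $\alpha>2$.
\end{theorem}

\begin{corollary}\label{cor:acyclic}
For every $\alpha\in(1,2)\cup(2,\infty)$, the MAX-game is in general not weakly acyclic.
\end{corollary}

We first reduce satisfiability to a problem about minimal vertex covers.
We then encode this problem in two templates, one for each range of prices.
In both, an edge becomes a pair of nodes at maximum distance.
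An endpoint of an uncovered edge wants to open, and a redundant member of the cover wants to close.

\subsection{A Covering Problem}\label{sec:cover}
Fix an integer $g\ge1$.
The case $g=1$ suffices for Theorem~\ref{thm:hardness}; larger values are used in Section~\ref{sec:robust}.
Let $\varphi$ be a CNF formula with $m>g$ variables and literals $\ell_1^\pm,\dots,\ell_m^\pm$.
Using six further symbols $f^\pm,w^\pm,q^\pm$, put
\[
Q^\pm=\{f^\pm,w^\pm,\ell_1^\pm,\dots,\ell_m^\pm\},\qquad P^\pm=Q^\pm+q^\pm,\qquad P=P^+\cup P^-.
\]
Let $H$ be the bipartite graph on $P$ with the edge $q^+q^-$, the edges $\ell_i^+\ell_i^-$, all edges from $w^+$ to $Q^-$, and all edges from $w^-$ to $Q^+$.
It has two components and no isolated vertices.
We write $N(\cdot)$ for neighborhoods in $H$.
The family $\F$ of \emph{forbidden sets} consists of
\begin{itemize}
\item $N(I)$ for every independent set $I$ of $H$ with $1\le|I|\le g+1$, and
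\item $P\setminus(C\cup\{f^+,f^-,q\})$ for every clause $C$ of $\varphi$ and each $q\in\{q^+,q^-\}$.
\end{itemize}
A \emph{solution} is an inclusion-minimal vertex cover of $H$ that is contained in no forbidden set.

\begin{lemma}\label{lem:cover}
A solution exists if and only if $\varphi$ is satisfiable.
Moreover, every $p\in P$ has a \emph{partner} $p^*\in P$ such that no forbidden set contains both $p$ and $p^*$.
The vertices $q^+$ and $q^-$ are partners of each other.
\end{lemma}
\begin{proof}
A minimal vertex cover contains exactly one $q\in\{q^+,q^-\}$.
Its remaining part is $Q^-$ if it omits $w^+$, and $Q^+$ if it omits $w^-$.
In these two cases the cover is the neighborhood of two independent vertices and hence is forbidden.
Otherwise, the cover is $T=\{q,w^+,w^-\}\cup A$, where $A$ contains exactly one literal of each variable.
Every such $A$ gives a minimal cover.

If $T\subseteq N(I)$ for an independent set $I$, then $w^+,w^-\notin I$.
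So $I$ contains the neighbor of $q$ and the $m$ literals outside $A$, and $|I|>g+1$.
Thus $T$ lies in no forbidden set of the first kind.
It lies in one of the second kind exactly when $A$ misses a clause.
This proves the first statement.

No forbidden set contains both $q^+$ and $q^-$.
For $p\in Q^+$ take $p^*=f^-$.
Sets of the second kind omit $f^-$.
If $f^-\in N(I)$, then $w^+\in I$, so $I\cap Q^-=\emptyset$ and $p\notin N(I)$.
Symmetrically, $f^+$ is a partner of every $p\in Q^-$.
\end{proof}

\subsection{Prices Between One and Two}

\begin{lemma}\label{lem:small}
From $\varphi$ one can construct in polynomial time a graph of diameter $4$ that has a $(2,1)$-stable set if and only if $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Take $g=1$.
The nodes of $\Gamma$ are the elements of $P$, a copy $\bar p$ of each $p\in P$, the sets $F\in\F$, and a node $z$.
Join $z$ to all copies and all sets, and join each $p$ to $\bar p$.
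Join $F$ to $\bar p$ if $p\notin F$.
Join $F$ to $p$ if $p\notin F$ and $N(p)\subseteq F$.
Nodes outside $P$ have pairwise distances at most $2$.

Define $\Far(z)=\emptyset$, $\Far(F)=F$, and $\Far(p)=\Far(\bar p)=N(p)$.
Each of these sets is empty or forbidden.
We claim that for $p\in P$,
\[
d(x,p)\ge3\iff p\in\Far(x).
\]
This is immediate for $x=z$, for $x\in\F$, and for $x\in\{p,\bar p\}$.
If $s\in P-p$ is not adjacent to $p$ in $H$, the node $N(\{p,s\})$ is adjacent to $p$, $s$, and $\bar s$.
If $ps$ is an edge of $H$, then $\bar s$ is neither a neighbor of $p$ nor adjacent to one.
This proves the claim for $x\notin P$.
In the last case, every neighbor $y$ of $p$ has $s\in\Far(y)$, so $d(p,s)=4$.
This completes the claim, and the edges of $H$ are exactly the pairs at distance $4$.

Let $D=\max\{1,d\}$, except that $D(z,x)=D(x,z)=2$ for all $x\ne z$.
This is a template, because $D(x,\cdot)$ takes values in $\{1,2,3\}$ for every neighbor $x$ of $z$, and $D(\cdot,z)$ takes values in $\{1,2\}$.
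Its diagonal is $1$.
By Lemmas~\ref{lem:transfer} and~\ref{lem:cover}, it suffices to show that its $(2,1)$-stable sets are exactly the solutions.

Let $S$ be $(2,1)$-stable, and suppose first that $S=\{x\}$.
If $x\in P$, let $v=x^*$.
Otherwise choose $q\in\{q^+,q^-\}\setminus\Far(x)$ and let $v=q^*$.
No node has $D$-distance at least $3$ from both $x$ and $v$, so $v$ has gain at least $2$ by~\eqref{eq:single}.
Hence $|S|\ge2$.

If $R(S)=1$, then $z\in S$ and $z$ has gain at most $1$.
So $R(S)\ge2$, and~\eqref{eq:gain} gives $S\subseteq P$ and $R(S)=2$.
In particular, $S$ lies in no forbidden set.
An endpoint of an uncovered edge of $H$ would have gain $2$, so $S$ is a vertex cover.
Each $p\in S$ has another gateway at distance $2$, in the other component of $H$.
Therefore $e(p,S-p)=4$ requires some $u\in N(p)$ with $D(u,S-p)\ge2$, and so $u\notin S$.
Thus the cover is minimal.

Conversely, let $S$ be a solution.
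Then $R(S)=2$, and a neighbor $u\in N(p)\setminus S$ shows that each $p\in S$ has gain $2$.
Since $S$ is a vertex cover, $e(v,S)\le3$ for all $v$.
For $v\ne z$ we have $R(S+v)=2$, while $e(z,S)\le2$ and $R(S+z)\ge1$.
Hence $\gamma(v,S)\le1$ for all $v$.
\end{proof}

\subsection{Prices Above Two}
For larger prices we prove a statement with a gap.

\begin{theorem}\label{thm:gap}
Fix integers $g\ge1$ and $r\ge3g-1$.
From a CNF formula $\varphi$ one can construct in polynomial time a graph $G$ of diameter $3r+g+2$ such that:
\begin{enumerate}[(i)]
\item if $\varphi$ is satisfiable, then $G$ has an $(r+g+1,r)$-stable set;
\item if $\varphi$ is unsatisfiable, then $G$ has no $(r+1,r+g)$-stable set.
\end{enumerate}
\end{theorem}

Add unused variables if necessary, and take $H$ and $\F$ from Section~\ref{sec:cover}.
Put
\[
\beta=2r+1,\qquad L=r+g+2,\qquad\Delta=3r+g+2=\beta+(r+g+1).
\]
We will use $r\ge2g\ge g+1$, as well as $4g+1\le L\le\beta$ and $2L-\beta=2g+3$.

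\paragraph{The graph $\Gamma$.}
Extend $H$ to a graph $H^*$ on $P\cup\F$ by joining each $F\in\F$ to its elements.
Let $L_p=L$ for $p\in P$ and $L_F=g+2$ for $F\in\F$.
The \emph{size} of a non-negative integer vector $x$ indexed by $P\cup\F$ is
\[
\sum_ix_i+2g\,|\supp(x)\cap\F|.
\]
Let $M_0$ be the set of those vectors $x$ for which $x_i\le L_i$ for all $i$, the support is independent in $H^*$, and the size is at most $2g+3$ whenever $|\supp(x)|\ge2$.
This set has polynomially many elements and is closed under lowering coordinates.
All its vectors have size at most $L$.

Let $o$ be the indicator vector of $P^-$, and let $M=M_0+o$.
Two vectors are adjacent in $\Gamma$ if $\|x-y\|_\infty=1$.
Thus $d(x,y)\ge\|x-y\|_\infty$.
Write $\lambda(x)=\|x\|_\infty$.
Repeatedly lowering all positive coordinates shows that $d(0,x)=\lambda(x)$.
We write $\one_i$ for the $i$-th unit vector and put $t_i=L_i\one_i$.

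A coordinate of $x$ is \emph{big} if it is at least $2$.
If $x$ has several big coordinates, the size bound shows that they all lie in $P$, that there are at most $g+1$ of them, and that each is at most $2g+1$.
Consequently, the set
\[
\Far(x)=\{p\in P: p\text{ is adjacent in $H^*$ to a big coordinate of }x\}
\]
is empty or forbidden.
We call $x$ \emph{high} if $\lambda(x)\ge2g+2$.
A high vector has exactly one big coordinate, and this coordinate lies in $P$.

The \emph{cap} of $p\in P$ is $U_p=\{x\in M:x_p\ge L-g\}$.
Since $L-g=r+2\ge2g+2$, its vectors are high.
The caps are therefore disjoint, and together they contain all $x$ with $\lambda(x)\ge r+2$.
The only vector with $x_p=L$ is $t_p$.
The other coordinates of a vector in $U_p$ are at most $1$, so moving along multiples of $\one_p$ gives
\begin{equation}\label{eq:cap}
d(x,t_p)=L-x_p\quad\text{and}\quad d(x,y)\le g\qquad\text{for }x,y\in U_p.
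\end{equation}
Finally, let $\mu(x,y)$ be the maximum of $x_i+y_j$ over all ordered pairs $i,j$ that are adjacent in $H^*$.

\begin{lemma}\label{lem:gamma}
The distances in $\Gamma$ satisfy:
\begin{enumerate}[(i)]
\item $d(x,y)\le\max\{\beta,\mu(x,y)-1\}$ for all $x,y\in M$;
\item $d(t_i,t_j)\ge L_i+L_j-1$ for every edge $ij$ of $H^*$;
\item $d(t_p,t_{p'})\ge\beta$ and $d(t_p,x)\ge\beta-g$ for distinct $p,p'\in P$ and $x\in U_{p'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $k$ be the claimed bound.
For $0\le h\le k$, define $z^h$ by
\[
z^h_i=\max\{x_i-h,\ y_i-(k-h),\ 0\}.
\]
As $k\ge L$, this sequence runs from $x$ to $y$, and consecutive vectors differ by at most $1$ in each coordinate.
It remains to show that $z^h\in M$.
This is clear if at most one of $x,y$ contributes a positive entry.
Otherwise $0<h<k$, neither $x$ nor $y$ is $o$, and the size of $z^h$ is at most $(L-h)+(L-k+h)\le2g+3$.
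An edge $ij$ of $H^*$ inside the support would have to satisfy $x_i\ge h+1$ and $y_j\ge k-h+1$ in one of its orientations.
This contradicts $k\ge\mu(x,y)-1$.

(ii) On a path from $t_i$ to $t_j$, coordinate $i$ is positive at the first $L_i$ nodes, and coordinate $j$ is positive at the last $L_j$ nodes.
No node has both positive.

(iii) Every path from $t_p$ to $t_{p'}$ has length at least $L$.
If its length is less than $\beta$, the node reached after $L-2$ steps has $p$-coordinate at least $2$ and $p'$-coordinate at least $2L-\beta-1=2g+2$.
This would be a high vector with two big coordinates.
The second bound follows from~\eqref{eq:cap}.
\end{proof}

\paragraph{The function $D$.}
We specify $D$ through lower bounds.
An \emph{anchor} $(u,v,\tau)$ demands that $D(u,v)\ge\tau$.
We use the following anchors:
\begin{center}
\begin{tabular}{lll}
(A1)&$(t_i,\ t_j,\ r-g-2+L_i+L_j)$&for every edge $ij$ of $H^*$,\\
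(A2)&$(0,\ x,\ \min\{\beta,r+\lambda(x)\})$&for $x\in M$,\\
(A3)&$(t_p,\ x,\ \beta)$&for $p\in P^-$ and $x\in U_{p'}$ with $p'\ne p$,\\
(A4)&$(o,\ x,\ r+1)$&for $x\ne o$,\\
(A5)&$(t_p-\one_p,\ x,\ r+1)$&for $p\in P^+$ and $x\notin U_p$.
\end{tabular}
\end{center}
The anchors (A1) encode the covering problem.
They demand $\Delta$ for an edge of $H$, and $\beta+g+1$ for an edge between $P$ and $\F$.
The anchors (A3) preserve the incentive to open at an uncovered edge.
The anchors (A2) will exclude stable sets with $R(S)<\beta$ unless $R(S)=r$, and (A4) and (A5) will exclude this last case.

The \emph{contribution} of an anchor $(u,v,\tau)$ to a pair $x,y$ is
\[
\tau-\min\{d(x,u)+d(y,v),\ d(x,v)+d(y,u)\}.
\]
Following McShane's formula for Lipschitz extensions~\cite{McS}, let $D(x,y)$ be the maximum of $1$, $d(x,y)$, and all contributions.
Each of these functions is symmetric and $1$-Lipschitz in each argument.
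So $(\Gamma,D)$ is a template that meets all demands.
Its largest value is $\Delta$, and $\ecc(t_p)=\Delta$ for every $p\in P$.

\begin{lemma}\label{lem:D}
The function $D$ has the following properties.
\begin{enumerate}[(D1)]
\item $\ecc(x)\le\max\{\beta,2r+\lambda(x)\}$.
\item If $D(x,y)>\beta$, then $x$ or $y$ is high. If moreover $x$ is high with big coordinate $p$, then $p\in\Far(y)$.
\item If $D(x,y)\ge3r+2$, then $x\in U_p$ and $y\in U_{p'}$ for an edge $pp'$ of $H$.
\item $D(x,y)\le r$ if $x=y$, or if $x$ and $y$ lie in the same cap.
\item $D(t_p,y)\le r-1$ for $p\in P^+$ and $y\in U_p$.
\item $D(o,y)\le2r$ unless $y=t_p$ for some $p\in P^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d(x,t_i)\ge L_i-x_i$, the anchors (A1) contribute at most $r-g-2+\mu(x,y)$.
All other anchors have $\tau\le\beta$.
With Lemma~\ref{lem:gamma}(i) and $r-g-2\ge-1$, this gives
\[
D(x,y)\le\max\{\beta,\ r-g-2+\mu(x,y)\}.
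\]
Now (D1) follows from $\mu(x,y)\le\lambda(x)+L$.
If $D(x,y)>\beta$, some edge $ij$ of $H^*$ has $x_i+y_j\ge L+2\ge4g+3$.
Both coordinates are then big, and one is at least $2g+2$, which proves (D2).
If $D(x,y)\ge3r+2$, some edge has $x_i+y_j\ge2L-g$.
Both coordinates are then at least $L-g>g+2$, which proves (D3).

Call $\tau-d(u,v)$ the \emph{excess} of an anchor.
The contribution to $x,y$ is at most the excess plus $d(x,y)$.
By Lemma~\ref{lem:gamma}, the excess is at most $r-g-1$ for (A1) and at most $g$ for (A3).
For the other anchors it is at most $r$.
Hence $D(x,x)\le r$.

Next let $x,y\in U_p$.
By~\eqref{eq:cap}, both $1$ and $d(x,y)$ are at most $g\le r-1$, and (A1) contributes at most $r-1$.
The cap has distance at least $r+2$ from $0$, so (A2) contributes at most $\beta-(r+2)=r-1$.
The anchors (A4), and the anchors (A5) of vertices other than $p$, have their first endpoint at distance at least $2$ from the cap.
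They also contribute at most $r-1$.
Two kinds of anchors remain.
\begin{itemize}
\item An anchor (A3) contributes at most $2g\le r$.
If $p\in P^+$, its first endpoint has distance at least $\beta-g$ from $U_p$, so it contributes at most $g\le r-1$.
\item An anchor (A5) of $p$ has an endpoint outside $U_p$ and contributes at most $r$.
If $x=t_p$, then $x$ has distance $1$ from the first endpoint and at least $2$ from the second, while $y$ has distance at least $1$ from the second.
The contribution is then at most $r-1$.
\end{itemize}
This proves (D4) and (D5).

For (D6), let $y\notin\{t_p:p\in P^+\}$.
The node $o$ is adjacent to every other $0/1$-vector in $M$, so $d(o,y)\le\max\{1,\lambda(y)\}$.
It is also adjacent to $2\cdot\one_p$ for $p\in P^-$, so $d(o,t_p)\le L-1$ for these $p$.
Together this gives $d(o,y)\le L-1\le2r$.
Since $H$ is bipartite with sides $P^+$ and $P^-$, we have $\mu(o,y)\le L$, and (A1) contributes at most $2r$.
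Every other anchor either has $\tau\le2r$, or has $\tau=\beta$ and does not have $o$ as an endpoint.
\end{proof}

\begin{lemma}\label{lem:sound}
If the template has an $(r+1,r+g)$-stable set, then the covering problem has a solution.
\end{lemma}
\begin{proof}
Let $S$ be such a set and let $R=R(S)$.

\emph{Step 1: $|S|\ge2$.}
Suppose that $S=\{x\}$.
If $x$ is high with big coordinate $p$, let $v=t_{p^*}$.
By (D2), a vector $y$ with $D(y,\{x,v\})>\beta$ would have $p,p^*\in\Far(y)$, contrary to Lemma~\ref{lem:cover}.
If $x$ is not high, choose $q\in\{q^+,q^-\}\setminus\Far(x)$ and let $v=t_{q^*}$, so that $\Far(v)=\{q\}$.
By (D2), a vector $y$ with $D(y,\{x,v\})>\beta$ would be high, with its big coordinate in $\Far(x)\cap\Far(v)=\emptyset$.
In both cases $R(\{x,v\})\le\beta$.
By~\eqref{eq:single}, the gain of $v$ is at least $\Delta-\beta=r+g+1$, a contradiction.

By~\eqref{eq:gain} and (D1), every gateway $s$ now satisfies
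\begin{equation}\label{eq:eligible}
r+1+R\le\max\{2r+1,\ 2r+\lambda(s)\}.
\end{equation}

\emph{Step 2: $R\ge\beta$.}
Suppose that $R<\beta$, and choose $s\in S$ with $D(0,s)\le R$.
By (A2), we have $R\ge r+\lambda(s)$.
This is compatible with~\eqref{eq:eligible} only if $s=0$ and $R=r$.
Then (A4) forces $o\in S$, and (A5) forces a gateway in $U_p$ for every $p\in P^+$.
For these $p$, property (D5) gives $D(t_p,S-o)\le r-1$.
Also,
\[
D(o,S-o)\le D(o,0)\le D(o,o)+1\le r+1.
\]
Together with (D6), we obtain $e(o,S-o)\le2r$.
So the gateway $o$ has gain at most $r$, a contradiction.

By~\eqref{eq:eligible}, every gateway therefore satisfies
\begin{equation}\label{eq:level}
\lambda(s)\ge R-r+1\ge r+2
\end{equation}
and lies in a cap.
We show that $T=\{p\in P:S\cap U_p\ne\emptyset\}$ is a solution.

\emph{Step 3: $T$ lies in no forbidden set, and $R=\beta$.}
Suppose that $T\subseteq F\in\F$.
For every gateway $s$, say $s\in U_p$, we get from (A1), \eqref{eq:cap}, and~\eqref{eq:level} that
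\[
D(t_F,s)\ge\beta+g+1-(L-s_p)=r+\lambda(s)\ge R+1.
\]
This contradicts the definition of $R$.
By (D2), a vector $y$ with $D(y,S)>\beta$ would satisfy $T\subseteq\Far(y)$.
Hence $R=\beta$.

\emph{Step 4: $T$ is a vertex cover.}
Suppose that an edge $pp'$ with $p\in P^-$ is uncovered.
Then $D(t_p,S)\ge\beta$ by (A3), and $D(t_{p'},S)\ge\beta-g$ by Lemma~\ref{lem:gamma}(iii).
Since $r\ge2g$, the sum of these bounds is at least $\Delta$.
Thus $e(t_p,S)=\Delta$ and $\gamma(t_p,S)\ge r+g+1$, a contradiction.

\emph{Step 5: $T$ is minimal.}
Let $p\in T$ and $s\in S\cap U_p$.
The cover $T$ also meets the other component of $H$, so $D(s,S-s)\le\beta$ by (D2).
Stability gives $e(s,S-s)\ge\beta+r+1=3r+2$.
Hence some $u$ satisfies $D(s,u)\ge3r+2$ and $D(u,S-s)\ge r+1$.
By (D3), we have $u\in U_{p'}$ for a neighbor $p'$ of $p$.
By (D4), the cap $U_{p'}$ contains no gateway.
So every $p\in T$ has a neighbor outside $T$.
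\end{proof}

\begin{lemma}\label{lem:complete}
If $T$ is a solution, then $S=\{t_p:p\in T\}$ is $(r+g+1,r)$-stable in the template.
\end{lemma}
\begin{proof}
Since $T$ is contained in no set $\Far(y)$, property (D2) gives $R(S)\le\beta$.
By (A2), equality holds.
Each $p\in T$ has a neighbor $p'\notin T$.
By Lemma~\ref{lem:gamma}(iii), both $t_p$ and $t_{p'}$ have $D$-distance at least $\beta$ from $S-t_p$.
As $2\beta\ge\Delta$, the gain of $t_p$ is $\Delta-\beta=r+g+1$.

It remains to show that $\gamma(v,S)\le r$ for every $v\in M$.
\begin{itemize}
\item If $v=0$, then $e(v,S)\le\beta$ by (D1).
Any $t_{p'}$ with $p'\in P\setminus T$ shows that $R(S+v)=\beta$.
\item If $1\le\lambda(v)\le r+1$, then $e(v,S)\le2r+\lambda(v)$ by (D1), and $R(S+v)\ge D(0,S+v)\ge r+\lambda(v)$ by (A2).
\item If $\lambda(v)\ge r+2$, then $R(S+v)=\beta$ by (A2).
Consider any $u$ with $D(v,u)\ge3r+2$.
By (D3), the vectors $v$ and $u$ lie in the caps of adjacent vertices of $H$, and one of these vertices is in $T$.
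By (D4), we get $D(v,S)+D(u,S)\le r+\beta$.
Hence $e(v,S)\le3r+1=r+\beta$.
\end{itemize}
In each case the gain is at most $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:realization} to the template.
By (D4), its diagonal is at most $r$, so Lemma~\ref{lem:transfer} applies whenever $a\ge r+1$.
The theorem follows from Lemmas~\ref{lem:cover}, \ref{lem:sound}, and~\ref{lem:complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The problem is in NP, since $(\lceil\alpha\rceil,\lfloor\alpha\rfloor)$-stability can be checked in polynomial time.
For $1<\alpha<2$, use Lemma~\ref{lem:small}.
For $\alpha>2$, use Theorem~\ref{thm:gap} with $g=1$ and $r=\lceil\alpha\rceil-1\ge2$.
Then every $(r+2,r)$-stable set is a NE, every NE is $(r+1,r+1)$-stable, and the diameter is $3r+3=3\lceil\alpha\rceil$.
In both ranges, the graph has a NE if and only if $\varphi$ is satisfiable.
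\end{proof}

\section{Large Girth and Approximate Equilibria}\label{sec:robust}
The gap in Theorem~\ref{thm:gap} can absorb errors in the gains.
We use this first to subdivide edges, and then to relax the equilibrium condition.

\begin{theorem}\label{thm:girth}
For every fixed $\alpha>378$, there are graphs of girth greater than $\alpha/5$ without a NE, and deciding existence is NP-complete on graphs of girth greater than $\alpha/5$.
\end{theorem}
\begin{proof}
Since $\alpha/13.5-\alpha/14=\alpha/378>1$, there is an integer $k$ with $13.5k<\alpha<14k$.
Take the graph $G$ of Theorem~\ref{thm:gap} for $g=4$ and $r=11$.
It has a $(16,11)$-stable set if $\varphi$ is satisfiable, and no $(12,15)$-stable set otherwise.
Replace every edge by a path of length $k$.
The resulting graph $G'$ has girth at least $3k>\alpha/5$.

Let $\pi$ map each node of $G'$ to a nearest node of $G$.
This moves each node by at most $k/2$.
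Using primes for quantities in $G'$, we get for all non-empty $T$ and all $v$ that
\[
R(\pi T)-\tfrac12\le R'(T)/k\le R(\pi T)+1,\qquad e'(v,T)/k\le e(\pi v,\pi T)+2.
\]
If $v$ is a node of $G$, then also $e'(v,T)/k\ge e(v,\pi T)-1$.
Both lower bounds follow by restricting the maximum to nodes of $G$.
Therefore
\begin{equation}\label{eq:subdivision}
\gamma'(v,T)/k\le\gamma(\pi v,\pi T)+\tfrac52,\qquad\text{and}\qquad\gamma'(v,T)/k\ge\gamma(v,\pi T)-2\ \text{ for }v\in V(G).
\end{equation}

If $S$ is $(16,11)$-stable in $G$, then by~\eqref{eq:subdivision} it is $(14k,13.5k)$-stable in $G'$ and hence a NE.
Conversely, let $S$ be a NE of $G'$.
By~\eqref{eq:gain}, its gateways have pairwise distances at least $\alpha>k$, so $\pi$ is injective on $S$.
If $|S|\ge2$, then~\eqref{eq:subdivision} shows that every gateway of $\pi S$ has gain at least $\alpha/k-5/2>11$.
It also shows that $\gamma(v,\pi S)\le\alpha/k+2<16$ for every $v\in V(G)$.
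Thus $\pi S$ is $(12,15)$-stable, and $\varphi$ is satisfiable.
\end{proof}

\begin{theorem}\label{thm:approx}
For each $1\le c<21/20$ there is an $\alpha_c$ such that, for every fixed $\alpha\ge\alpha_c$, some graphs have no $c$-approximate equilibrium, and deciding whether one exists is NP-hard.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:gap} with $g=\lfloor2\alpha/7\rfloor$ and $r=3g$.
The diameter is $10g+2$, and
\[
\eta=\min\{\alpha-r,\ r+g+1-\alpha\}\ge(g-5)/2,
\]
which is positive for large $\alpha$.
If $\varphi$ is satisfiable, the graph has a NE.
Otherwise, in every profile either a gateway that is allowed to close has gain at most $r$, or a non-gateway has gain at least $r+g+1$.
This node saves at least $\eta$ by moving.
Its new costs are at most the diameter, because a non-gateway never pays more than the diameter and an improving opening lowers the costs further.
The ratio of its old to its new costs is therefore at least $1+(g-5)/(20g+4)$, which tends to $21/20$.
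\end{proof}

\section{Conclusion and Future Work}
The MAX-game guarantees pure equilibria exactly for $\alpha\le1$ and $\alpha=2$, and existence is NP-complete at every other fixed price.
The price $2$ is special because the argument for small diameter and the argument by independent sets together cover all graphs there.

Several questions remain.
The best approximation factor that can be guaranteed for all graphs and prices lies between $21/20$ and $3/2$.
We have not determined the best constant in a linear girth condition.
Our hard instances have diameter $O(\alpha)$, and we do not know whether a sufficiently large diameter guarantees equilibria for $\alpha>2$.
Finally, it is open whether the game is weakly acyclic for $\alpha=2$.

\end{document}
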